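# How Much Amplification Does Markov Ranking Need? Sharp Thresholds for Condorcet Winners, Top Cycles and Markov Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parametrized Markov algorithm of Rajkumar et al. (2015) ranks $n$ items by raising all pairwise odds to a power $c$ and sorting the stationary probabilities of the resulting Markov chain. For large $c$ it puts the Condorcet winner, the top cycle and the Markov set at the top. We ask how large $c$ must be, and what happens before it gets there. In the worst case, the weakest odds must be amplified to about $n/2$ for a Condorcet winner, to $(2.2795\ldots+o(1))(n-3)!$ for the top cycle, and to $(n/2)^ne^{o(n)}$ for the Markov set. The last result rests on finding the narrowest possible victory of a Markov winner in a tournament, which is $(2/n)^ne^{o(n)}$. Below the threshold, more amplification need not help. Even for acyclic, low-noise preferences, the Condorcet winner can lose and regain first place $n^{\Omega(\log n)}$ times as $c$ increases.

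## 1. Introduction

Markov chains are a standard tool for turning pairwise comparisons into rankings. Rank Centrality (Negahban et al., 2012) moves between items at rates given by the win probabilities. The Markov set of social choice theory (Laslier, 1997) uses the same chain with these probabilities rounded to 0 or 1.

Rajkumar et al. (2015) connected the two through the Parametrized Markov (PM) algorithm, which raises the odds of every comparison to a power $c$. They gave values of $c$ that suffice to rank several kinds of winners first. Their value for the top cycle grows like $n\log n$. Their value for the Markov set depends on the gap between the two highest distinct Markov scores, which they do not bound. It is therefore unclear how much amplification is needed, or whether a value of $c$ that works can safely be increased.

In this paper we determine the worst-case threshold for each kind of winner (Table 1). The top cycle requires factorially large odds, and the Markov set requires exponentially more. Our main construction is a tournament whose two leaders are almost as close as integrality permits. We also show that, for a fixed input, the successful values of $c$ can form superpolynomially many separate intervals.

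*Table 1.* Required size of $\alpha^c$, where $\alpha$ is the smallest odds in favor of a pairwise winner and $\beta$ is the Markov score gap.

| Ranked at the top | Sufficient (Rajkumar et al., 2015) | Worst-case threshold (this paper) |
|---|---|---|
| Condorcet winner | $4n$ | $\frac14\big(n-1+\sqrt{(n-1)(n+7)}\big)$ |
| Top cycle | $(4n)^{n+1}$ | $(2.2795\ldots+o(1))\,(n-3)!$ |
| Markov set | $4n/\beta$ | $(n/2)^n\,e^{O(\sqrt n\log n)}$ |

## 2. Preliminaries and Background

### 2.1. Problem Setup

Let $p_{ij}$ be the probability that $j$ beats $i$. The class $\mathcal P_n$ consists of matrices $\mathbf P\in[0,1]^{n\times n}$ with zero diagonal, and with $p_{ij}+p_{ji}=1$ and $p_{ij}\ne\frac12$ for $i\neq j$. Each induces a tournament, in which $i\succ j$ if $p_{ij}<\frac12$. The *low-noise* class $\mathcal P_n^{\rm LN}$ requires $\sum_kp_{ki}>\sum_kp_{kj}$ whenever $i\succ j$. Its tournaments are acyclic.

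The *scores* $\pi(\mathbf H)$ of $\mathbf H\in\mathcal P_n$ are the stationary probabilities of the chain that moves from $i$ to $j\ne i$ with probability $h_{ij}/n$. For $c\ge1$, the PM algorithm sorts the scores of $\mathbf H=g_c(\mathbf P)$, where the map
$$g_c(p)=\frac{p^c}{p^c+(1-p)^c}$$
is applied entrywise. The case $c=1$ is Rank Centrality.

A *Condorcet winner* (CW) beats every other item. The *top cycle* (TC) is the smallest nonempty set whose members beat all nonmembers. The *Markov scores* of a tournament are the scores of its 0–1 matrix, and are positive exactly on the top cycle. Their maximizers form the *Markov set* (MA). When they are not all equal, the *gap* $\beta$ is the difference between their two largest distinct values.

### 2.2. Measuring the Amplification Needed

Let $\alpha(\mathbf P)=\min_{i\succ j}p_{ji}/p_{ij}$, so that $\alpha(g_c(\mathbf P))=\alpha(\mathbf P)^c$. For $X\in\{\rm CW,TC,MA\}$, say that $\mathbf H$ *fails for $X$* if some item outside $X(\mathbf H)$ scores at least as high as some item inside it. Define
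$$R_n^X=\sup\{\alpha(\mathbf H):\mathbf H\in\mathcal P_n\text{ fails for }X\}.$$

Fix $\alpha>1$. Since $g_c$ is a bijection, PM succeeds on every input with $\alpha(\mathbf P)\ge\alpha$ when $c>\ln R_n^X/\ln\alpha$. It fails on some such input when $c<\ln R_n^X/\ln\alpha$. These statements concern the input matrix, so they apply to both true and empirical preferences.

## 3. Related Work and Existing Results

Statistical analyses of Rank Centrality, from Negahban et al. (2012) to Yang & Ma (2026), mainly concern Bradley–Terry–Luce (BTL) preferences. The only bounds on $c$ that we know of are the following, which we state for the input matrix.

**Theorem 1** (Sufficient amplification; Rajkumar et al., 2015, Theorems 10–11)**.** *PM ranks the Markov set at the top if $\alpha(\mathbf P)^c\ge4n/\beta$, and the top cycle at the top if $\alpha(\mathbf P)^c\ge(4n)^{n+1}$.*

The closest precedent for our top cycle result is due to Aksoy et al. (2016). For simple random walks on strongly connected digraphs, they show that the largest possible ratio of stationary probabilities is $(\frac23+o(1))(n-1)!$. Our extremal tournament, like their graphs, is a forward path with backward edges.

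A tiny score does not directly give a tiny gap between two leaders. In a tournament, any item that distinguishes the leaders beats one of them, and so receives substantial mass. Our construction is closer in spirit to Håstad (1994) and Alon & Vũ (1997), who use Hadamard structure to approach determinant bounds for unrestricted sign matrices.

Sensitivity to a tuning parameter has been studied for the Lasso (Mairal & Yu, 2012) and for PageRank (Bressan & Peserico, 2010). PageRank scores are rational functions of degree at most $n$ in the damping factor, so their order changes only polynomially often. To show that PM behaves differently, we use the following result.

**Theorem 2** (Parametric shortest paths; Carstensen, 1983; see also Gajjar & Radhakrishnan, 2019)**.** *There are $v$-vertex directed acyclic graphs, with edge lengths affine in a real parameter, in which the distance between two fixed vertices has $v^{\Omega(\log v)}$ linear pieces.*

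## 4. Recovering Condorcet Winners and Top Cycles at the Top

For Condorcet winners the threshold has a closed form. All proofs are in the supplementary material.

**Theorem 3** (Threshold for Condorcet winners)**.** *For $n\ge3$,*
$$R_n^{\rm CW}=\tfrac14\Big(n-1+\sqrt{(n-1)(n+7)}\Big).$$

A larger top cycle can contain a very weak item. Define the *staircase* on $[k]$ to be the tournament in which $i+1\succ i$, and $i\succ j$ whenever $j\ge i+2$. Let $K_0=K_1=1$ and $K_m=mK_{m-1}+K_{m-2}$, giving the sequence $1,1,3,10,43,225,\ldots$

**Theorem 4** (Smallest positive Markov score)**.** *Every member of a top cycle of size $k\ge3$ has Markov score at least $1/K_{k-1}$. The last item of the staircase attains this bound.*

The threshold is reached when a single outsider collects enough mass to overtake this item.

**Theorem 5** (Threshold for top cycles)**.** *As $n\to\infty$,*
$$R_n^{\rm TC}=\big(1+O(1/n)\big)\frac{K_{n-2}}{n-1}\sim\Big(\sum_{j\ge0}\frac1{(j!)^2}\Big)(n-3)!.$$

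Thus the leading term $n\ln n/\ln\alpha$ in the value of $c$ prescribed by Theorem 1 is necessary, although the prescribed odds are too large by a factor $(4e+o(1))^n$.

## 5. Recovering Markov Sets at the Top

Let $\beta_n$ be the smallest gap of any tournament on $n$ items.

**Theorem 6** (Narrowest victory of a Markov winner)**.**
$$(2/n)^n\le\beta_n\le(2/n)^n\,e^{O(\sqrt n\log n)}.$$

The lower bound is a routine count of spanning trees. To match it, almost every item must shrink the gap by a factor of about $n/2$.

A staircase placed inside a nearly regular tournament attenuates an imbalance of scores at this rate. However, it also creates a much larger imbalance of its own. We therefore take about $\sqrt n$ identical staircases and combine them with the signs of a Hadamard matrix. Their own imbalances cancel in each nonconstant combination. Connecting these combinations in series makes one imbalance cross almost all $n$ dimensions before it separates the leaders.

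**Theorem 7** (Threshold for Markov sets)**.**
$$(n/2)^n\,e^{-O(\sqrt n\log n)}\le R_n^{\rm MA}\le2n\,(n/2)^n.$$
*Moreover, for every $n\geq 2$, PM ranks both the Markov set and the top cycle at the top whenever $\alpha(\mathbf P)^c\ge2n(n/2)^n$.*

In particular, $R_n^{\rm MA}/R_n^{\rm TC}=(e/2+o(1))^n$.

## 6. Behavior of the PM Algorithm Below the Threshold

For BTL preferences, and more generally for their restricted low-noise class, Rajkumar et al. (2015) show that every finite $c$ gives the correct ranking. In $\mathcal P_n^{\rm LN}$, increasing $c$ can spoil a correct answer.

**Example 1** (Amplification can displace the Condorcet winner)**.** Item 1 is the Condorcet winner of the low-noise matrix
$$\mathbf P=\begin{bmatrix}0&0.49&0.49&0.1\\0.51&0&0.4&0.4\\0.51&0.6&0&0.49\\0.9&0.6&0.51&0\end{bmatrix}.$$
The scores are approximately $(0.35,0.29,0.22,0.13)$ at $c=1$ and $(0.43,0.45,0.10,0.02)$ at $c=10$. By Theorem 3, item 1 is first again for all $c\ge20$.

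Much more complicated behavior is possible. A *branching program* is a layered directed graph with one source and one sink. It computes the sum, over source–sink paths, of the products of the edge labels.

**Theorem 8** (PM simulates branching programs)**.** *Let $F(\tau)$ be computed by a branching program with $m$ edges and labels $a_e\exp(-b_e\tau)$, where $a_e,b_e\in\mathbb R$. Let $F$ be nonzero at $\tau_0<\dots<\tau_J$. For every $n\ge4m+7$, there are $\mathbf P\in\mathcal P_n^{\rm LN}$ with Condorcet winner 1 and values $1\le c_0<\dots<c_J$ with the following property. At $c_j$, the unique highest-scoring item is 1 if $F(\tau_j)>0$, and is 2 if $F(\tau_j)<0$.*

Let $W(n)$ be the largest number of changes of the unique highest-scoring item along an increasing sequence of values of $c$, over all $\mathbf P\in\mathcal P_n^{\rm LN}$.

**Theorem 9** (The leader can change superpolynomially often)**.**
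$$n^{\Omega(\log n)}\le W(n)\le n^2\,2^{\binom n2}.$$
*The lower bound holds with the lead alternating between the Condorcet winner and one other item. Moreover, if $W(n)\le2^{n^{o(1)}}$, then the permanent has no polynomial-size branching programs over $\mathbb R$ with edges labeled by variables and constants.*

We do not determine the growth of $W(n)$. The last assertion, which follows the root-counting approach of Koiran (2011), shows that a matching upper bound would settle a major open problem in algebraic complexity.

## 7. Conclusion

We determined the worst-case amplification that PM needs: exactly for Condorcet winners, asymptotically for top cycles, and up to a subexponential factor for Markov sets. Above these thresholds every value of $c$ works. Below them, success is far from monotone, so bisection need not find the smallest successful value. It remains open whether the error factor in Theorem 6 can be made polynomial.

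## References

Aksoy, S., Chung, F., and Peng, X. Extreme values of the stationary distribution of random walks on directed graphs. *Advances in Applied Mathematics*, 2016.

Alon, N. and Vũ, V. H. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, 1997.

Anantharam, V. and Tsoucas, P. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.

Bressan, M. and Peserico, E. Choose the damping, choose the ranking? *Journal of Discrete Algorithms*, 2010.

Camion, P. Chemins et circuits hamiltoniens des graphes complets. *C. R. Acad. Sci. Paris*, 1959.

Carstensen, P. J. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

Gajjar, K. and Radhakrishnan, J. Parametric shortest paths in planar graphs. In *FOCS*, 2019.

Håstad, J. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 1994.

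Koiran, P. Shallow circuits with high-powered inputs. In *Innovations in Computer Science*, 2011.

Laslier, J.-F. *Tournament Solutions and Majority Voting*. Springer, 1997.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

Negahban, S., Oh, S., and Shah, D. Iterative ranking from pair-wise comparisons. In *NIPS*, 2012.

Rajkumar, A., Ghoshal, S., Lim, L.-H., and Agarwal, S. Ranking from stochastic pairwise preferences: Recovering Condorcet winners and tournament solution sets at the top. In *ICML*, 2015.

Valiant, L. G. Completeness classes in algebra. In *STOC*, 1979.

Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

---

# Supplementary Material

## A. The Score Equations

In this section ties $h_{ij}=\frac12$ are allowed. Define
$$(Qy)_i=\sum_j(h_{ji}y_j-h_{ij}y_i),\qquad S_{ij}=h_{ji}-h_{ij},\qquad s=S\mathbf 1,$$
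and let $M=nI-S-\operatorname{diag}(s)=\mathbf 1\mathbf 1^\top-2Q$. Stationarity means $Q\pi=0$, and $S$ is skew-symmetric. Hence
$$M\pi=\mathbf 1,\qquad y^\top My\ge(n-\max_is_i)\|y\|_2^2.\tag{1}$$
Since $s_i\le n-1$, the matrix $M$ is invertible. The scores are therefore unique and continuous in $\mathbf H$. Appending items that lose with certainty to all earlier items leaves the existing scores unchanged.

For any set $B$ and vector $y$, the relation $h_{ba}=1-h_{ab}$ gives
$$\sum_{b\in B}(Qy)_b=\sum_{a\notin B,\ b\in B}h_{ab}(y_a+y_b)-(n-|B|)\sum_{b\in B}y_b.\tag{2}$$

**Lemma 10.** *Partition the items into groups, and suppose that each block $S_{AB}$ with $A\ne B$ has constant row sum $r_{AB}$. Put*
$$n_A=n-\sum_{B\ne A}r_{AB},\qquad L_A=S_{AA}+\operatorname{diag}(S_{AA}\mathbf 1).$$
*Write $\pi_A=\bar\pi_A\mathbf 1+x_A$ with $\mathbf 1^\top x_A=0$. Then the means satisfy the nonsingular system*
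$$n_A\bar\pi_A-\sum_{B\ne A}r_{AB}\bar\pi_B=1,\tag{3}$$
*and the centered parts satisfy*
$$(Mx)_A=(n_AI-L_A)x_A-\sum_{B\ne A}S_{AB}x_B=2\bar\pi_AS_{AA}\mathbf 1.\tag{4}$$

*Proof.* By skew-symmetry, the off-diagonal blocks also have constant column sums, and $\mathbf 1^\top L_A=0$. So $M$ preserves the space of vectors that sum to zero on every group. Averaging $M\pi=\mathbf 1$ over each group gives (3). Its matrix represents the map induced by $M$ on the quotient by that space, and so is invertible. Subtracting (3) from $M\pi=\mathbf 1$ gives (4). ∎

## B. Proofs for Section 4

Write $R=\alpha(\mathbf H)$ and $\epsilon=1/(1+R)$, so that $h_{ij}\le\epsilon$ whenever $i\succ j$. A matrix with $R=\infty$ does not fail, so we take $R$ finite.

### Proof of Theorem 3

Let item 1 be the Condorcet winner. The balance equations at 1 and at $j\ne1$ give
$$(1-\epsilon)(1-\pi_1)\le(n-1)\epsilon\pi_1,\qquad(1-\epsilon)\pi_j\le\epsilon\pi_1+(1-\pi_1-\pi_j).$$
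Therefore $(2-\epsilon)\pi_j\le\big(\epsilon+\frac{n-1}R\big)\pi_1$. Equality holds for $j=2$ when item 1 beats everyone with odds $R$ and item 2 beats the remaining items with certainty.

Failure is thus possible exactly when $2-2\epsilon\le(n-1)/R$, that is, when $2R^2\le(n-1)(R+1)$. Solving for $R$ proves the theorem. ∎

### Proof of Theorem 4

We first record an identity. For numbers $Y_1,\dots,Y_k$ and $Y_{k+1}=0$, the recurrence for $K_m$ makes the following sum telescope:
$$\sum_{i=1}^{k-1}K_{i-1}\,(Y_i-iY_{i+1}-Y_{i+2})=Y_1-K_{k-1}Y_k.\tag{5}$$

We may delete the items outside the top cycle. What remains is strongly connected, so it has a Hamiltonian cycle (Camion, 1959). We can therefore number its items so that $i+1\succ i$, with any chosen item numbered $k$.

Put $Y_i=\pi_i+\dots+\pi_k$. Apply (2) to $B=\{i+1,\dots,k\}$ and keep only the term $(a,b)=(i,i+1)$. This gives $Y_i-Y_{i+2}\le iY_{i+1}$. By (5), $1=Y_1\le K_{k-1}\pi_k$. In the staircase all the discarded terms are zero, so equality holds. ∎

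### Proof of Theorem 5

The identity $m(m-2j)+j^2=(m-j)^2$ shows by induction that
$$K_m=\sum_{0\le j\le m/2}\frac{((m-j)!)^2}{(m-2j)!\,(j!)^2}.$$
The ratio $((m-j)!)^2/(m!\,(m-2j)!)$ is at most 1 and tends to 1 for fixed $j$. Hence $m!\le K_m\le3\,m!$ and $K_m/m!\to\sum_j(j!)^{-2}$.

*Upper bound.* Suppose that $\mathbf H$ fails and has a top cycle of size $k$. Size 1 is covered by Theorem 3, size 2 is impossible, and size $n$ cannot fail. So let $3\le k\le n-1$. Number the top cycle as above, ending at its lowest-scoring item, and define $Y_i$ as above.

Let $\mu$ be the total score of the outsiders. Failure implies $Y_k\le\mu$. Balancing the flow into and out of the top cycle gives
$$\mu\le\frac{n-k}{kR}\,Y_1.\tag{6}$$
In (2) with $B=\{i+1,\dots,k\}$, keep the term $(i,i+1)$ and the terms $h_{ab}\pi_b$ for which $a$ is an outsider. Then
$$(1-\epsilon)\big(Y_i-Y_{i+2}+(n-k)Y_{i+1}\big)\le(n-k+i)Y_{i+1}.$$
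It follows that $Y_i\le(1+n/R)\,iY_{i+1}+Y_{i+2}$, and iterating gives $Y_1\le(1+n/R)^nK_{k-1}Y_k$. Together with (6), this yields
$$R\le(1+n/R)^n\,\frac{n-k}k\,K_{k-1}.$$
We may assume $R\ge n^3$, so that the first factor is $1+O(1/n)$. For $k\le n-2$, the remaining factor is at most $3(n-k)(k-2)!\le6(n-4)!$. The case $k=n-1$ therefore dominates and gives the stated bound.

*Lower bound.* Take a staircase on $k=n-1$ items with certain outcomes. Add one item that loses to each of them with odds $R$. Then (6) is an equality, and (2) gives
$$Y_i-iY_{i+1}-Y_{i+2}=\epsilon Y_{i+1}-(1-\epsilon)(k-i)\mu\ge-(k-i)\mu.$$
Since $\sum_{i<k}(k-i)K_{i-1}=O((k-2)!)$, identity (5) implies
$$Y_k\le\mu\Big(\frac{kR}{K_{k-1}}+O(1/k)\Big).$$
So the outsider overtakes item $k$ for some $R=(1-O(1/n))K_{n-2}/(n-1)$. ∎

## C. Proofs for Section 5

### Proof of Theorem 6: lower bound

The Markov chain tree theorem (Anantharam & Tsoucas, 1989) states that $\pi_i=\omega_i/\sum_j\omega_j$. Here $\omega_i$ is the sum, over spanning trees directed toward $i$, of the product of the rates $h_{ab}$ on their edges.

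For a tournament the $\omega_i$ are integers. If item $j$ has $l_j$ losses, then $\omega_i\le\prod_{j\ne i}l_j$. The $l_j$ have mean $(n-1)/2$, so Maclaurin's inequality gives
$$\sum_i\omega_i\le n\Big(\frac{n-1}2\Big)^{n-1}\le(n/2)^n.$$
Thus any two distinct Markov scores differ by at least $(2/n)^n$. ∎

### Proof of Theorem 6: upper bound

**Step 1: the tournament.** Let $n$ be large, let $t$ be the power of two in $[\sqrt n,2\sqrt n)$, and put $q=t-4$. Let $k$ be the largest even integer for which
$$N=(t+1)k+4q+4\le n.$$
Then $k\le t$, $k=\Theta(\sqrt n)$ and $n-N=O(\sqrt n)$. We build a tournament on $N$ items and append $n-N$ losers at the end. Section A is used with $N$ in place of $n$.

There are three families of groups:

- *Staircases:* $t+1$ staircases of size $k$, indexed by $j=0,\dots,t$.
- *Relays:* $2q-1$ pairs of items, indexed by $(0,+)$ and by $(r,\pm)$ for $1\le r<q$.
- *Finalists:* three pairs, indexed by $(q,+)$, $(q,-)$ and $*$.

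Each family has an odd number of groups. Arrange the groups of each family in a regular tournament, with every item of a winning group beating every item of the losing group. Let every finalist item beat every relay item.

Within a pair $p$, put $\eta_p=1$ if the first item wins and $\eta_p=-1$ otherwise. Set $\eta_p=1$ for all pairs except $(0,+)$, whose orientation is chosen in Step 4.

It remains to join the pairs to the staircases. Let $w_0,\dots,w_{q+2}\in\{\pm1\}^t$ be the nonconstant rows of the Sylvester Hadamard matrix. They are orthogonal and each sums to zero. Assign two sign vectors to every pair:
$$(a_p,b_p)=\pm(w_{r+1},w_r)\ \text{ for }p=(r,\pm),\qquad(a_*,b_*)=(w_{q+2},w_{q+2}).$$
Extend them by $a_p(0)=b_p(0)=1$.

In $\mathbb R^k$, let $u=e_1-e_2$ and $v=e_{k-1}-e_k$. Let $\rho_i=(-1)^i$ for $3\le i\le k-2$, and let $\rho_i=0$ otherwise. With $d=(1,-1)^\top$, define the block between pair $p$ and staircase $j$ by
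$$S_{pj}=d\,\sigma_{pj}^\top,\qquad\sigma_{pj}=\rho+a_p(j)u+b_p(j)v.$$
This block has entries $\pm1$, and all its row and column sums are zero.

**Step 2: a recurrence.** Lemma 10 applies. The matrix of (3) preserves the vectors that are constant on each family. Since it is invertible, the means $\bar\pi_A$ are constant on each family. They do not depend on the $\eta_p$.

The coefficient $n_A$ equals $N$ for a staircase. For a pair it is $N_p=N+O(t)$, and depends only on the family. Let $L$ be the matrix $L_A$ of a staircase, and write $x_p=\xi_pd$. We have $L_pd=0$, and constant blocks annihilate centered vectors. So (4) becomes
$$(NI-L)x_j+2\sum_p\xi_p\sigma_{pj}=f,\qquad N_p\xi_p=2\eta_p\bar\pi_p+\sum_{j=0}^t\sigma_{pj}^\top x_j,\tag{7}$$
where the vector $f$ does not depend on $j$.

Put $G=(NI-L)^{-1}$ and $X_r=\sum_{j=1}^tw_r(j)x_j$. Define
$$\Delta_0=\xi_{(0,+)},\qquad\Delta_r=\xi_{(r,+)}-\xi_{(r,-)}\quad(1\le r\le q),\qquad\Delta_{q+1}=0.$$
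Multiply the first equation in (7) by $w_r(j)$ and sum over $1\le j\le t$. The terms involving $f$ and $\rho$ cancel, leaving
$$X_r=-2tG(\Delta_{r-1}u+\Delta_rv)\quad(1\le r\le q+1),\qquad X_{q+2}=-2t\,\xi_*G(u+v).\tag{8}$$
Subtracting the equations for $(r,+)$ and $(r,-)$ gives $N_r\Delta_r=2(u^\top X_{r+1}+v^\top X_r)$, where $N_r=N_{(r,\pm)}$. Hence, for $1\le r\le q$,
$$\big(N_r+4t\,u^\top Gu+4t\,v^\top Gv\big)\Delta_r=-4t\big((v^\top Gu)\Delta_{r-1}+(u^\top Gv)\Delta_{r+1}\big).\tag{9}$$
As in (1), $y^\top(NI-L)y\ge(N-k)\|y\|_2^2$. Thus $y^\top Gy\ge0$ for all $y$, and $\|G\|_2\le1/(N-k)$.

**Step 3: attenuation in one staircase.** With $z=(N-k)/2$, we claim that
$$0<|v^\top Gu|\le z^{-(k-2)}.\tag{10}$$
Let $y=2Gu$ and $Y_i=y_i+\dots+y_k$, with $Y_{k+1}=0$. Since $\mathbf 1^\top L=0$, we have $Y_1=0$. If $Q$ is the operator of the staircase alone, then $L=2Q+kI-\mathbf 1\mathbf 1^\top$. Hence $(zI-Q)y=u$. Summing the coordinates after $i$ and using (2), we obtain
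$$(z+1)Y_2+Y_3=-1,\qquad Y_i=(z+i)Y_{i+1}+Y_{i+2}\quad(2\le i\le k-1).$$
So $Y_2,\dots,Y_k$ are positive multiples of $y_k$, and
$$0<|y_k|\le\prod_{i=1}^{k-1}(z+i)^{-1}.$$
The equation for $i=k-1$ gives $v^\top y=(z+k-3)y_k$. This proves (10).

**Step 4: $\Delta_q$ is tiny but nonzero.** Let $d_p$ be the vector equal to $d$ on pair $p$ and zero elsewhere. Reversing $\eta_{(0,+)}$ leaves the action of $M$ on centered vectors unchanged. It changes $x$ by a vector $x'$ for which $Mx'$ is a multiple of $d_{(0,+)}$. This multiple is nonzero, because the estimate at the start of Step 5 shows that all scores are positive under either orientation.

By (1), $x'^\top Mx'>0$, and so $\Delta_0$ changes. Choose an orientation with $\Delta_0\ne0$. If $\Delta_q$ were zero, then (9) and (10) would give $\Delta_{q-1}=\dots=\Delta_0=0$. Hence $\Delta_q\ne0$.

For large $n$, equation (9) also gives
$$|\Delta_r|\le\tfrac12\big(|v^\top Gu|\,|\Delta_{r-1}|+|\Delta_{r+1}|\big).$$
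Downward induction from $\Delta_{q+1}=0$ shows that $|\Delta_r|\le|v^\top Gu|\,|\Delta_{r-1}|\le|\Delta_{r-1}|$. Now $|\Delta_0|\le1$, $(k-2)q=n-O(\sqrt n)$ and $z=\frac n2(1-O(n^{-1/2}))$. Therefore
$$0<|\Delta_q|\le z^{-(k-2)q}=(2/n)^ne^{O(\sqrt n\log n)}.\tag{11}$$

**Step 5: the near tie is for first place.** Let $\phi=N\pi-\mathbf 1$, so that $M\phi=2s$. The six finalist items have $s_i=4t-O(1)$, and all other items have $|s_i|\le k$. By (1),
$$\|\phi\|_1\le\sqrt N\,\|\phi\|_2\le\frac{2\sqrt N\,\|s\|_2}{N-4t}\le(2+o(1))k.$$
Also $(N-s_i)\phi_i=2s_i+(S\phi)_i$ and $|(S\phi)_i|\le\|\phi\|_1$. In particular, $\pi_i=(1+o(1))/N$ for every $i$. Since $k\le t$, finalist items have $N\phi_i\ge(6-o(1))t$, while all others have $N\phi_i\le(4+o(1))t$. So the highest score belongs to a finalist item.

The finalist scores are their common mean plus or minus $\xi_p$. By (7) and (8),
$$\big(N_q+2t(u+v)^\top G(u+v)\big)\,\xi_*=N_q\,\frac{\xi_{(q,+)}+\xi_{(q,-)}}2.$$
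Thus $|\xi_*|\le\max_\pm|\xi_{(q,\pm)}|$, and some Markov winner $i^*$ lies in one of the pairs $(q,\pm)$. Let $j^*$ be the item in the same position of the other pair. Then $\pi_{i^*}-\pi_{j^*}=|\Delta_q|$. So $0<\beta\le|\Delta_q|$, and (11) completes the proof. ∎

### Proof of Theorem 7

*Upper bound.* Let $y$ sum to zero, and let $B=\{i:y_i>0\}$. For every $\mathbf H$,
$$-\sum_{i\in B}(Qy)_i=\sum_{i\in B,\ j\notin B}(h_{ij}y_i+h_{ji}|y_j|)\ge\sum_{i\in B,\ j\notin B}\min(y_i,|y_j|)\ge\sum_{i\in B}y_i.$$
Since $Qy$ also sums to zero, $\|Qy\|_1\ge\|y\|_1$.

Let $Q^0$ and $\pi^0$ belong to the tournament of $\mathbf H$, and let $\epsilon=1/(1+\alpha(\mathbf H))$. Then
$$\|\pi-\pi^0\|_1\le\|Q(\pi-\pi^0)\|_1=\|(Q^0-Q)\pi^0\|_1\le2(n-1)\epsilon.$$
If $\alpha(\mathbf H)\ge2n(n/2)^n$, this is less than $(2/n)^n$. Every strict inequality between Markov scores is then preserved. This puts both the Markov set and the top cycle at the top.

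*Lower bound.* In the tournament above, let $p$ be whichever of $(q,\pm)$ has the larger $\xi_p$. Let the internal comparison of $p$ be upset with probability $\epsilon=N^2|\Delta_q|$. This replaces $\eta_p=1$ by $1-2\epsilon$. The tournament, the means and the action of $M$ on centered vectors are unchanged. By (4), the scores change by $-4\epsilon\bar\pi_pM^{-1}d_p$.

We have $Md_p=N_pd_p+\zeta$, where $\zeta$ has entries $\pm2$ on the staircases and zero elsewhere. By (1), $\|M^{-1}\zeta\|_2=O(N^{-1/2})$, so $M^{-1}d_p=(d_p+o(1))/N$.

Hence $\xi_p$ falls by $(4+o(1))|\Delta_q|$, while the value for the opposite pair moves by $o(|\Delta_q|)$. The sign of $\Delta_q$ reverses, and $j^*$ overtakes the Markov winner $i^*$. This matrix has $\alpha=(1-\epsilon)/\epsilon$, so the bound follows from (11). ∎

## D. Proofs for Section 6

### Proof of Theorem 8

Write $\lambda_{ij}=\frac12\ln(p_{ji}/p_{ij})$. The matrix $S$ of $g_c(\mathbf P)$ then has entries $\tanh(c\lambda_{ij})$. We first allow $\lambda_{ij}\in\{0,\pm\infty\}$, and remove these values at the end.

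**Construction.** Delete zero edges, and then all nodes on no source–sink path. Prepend an edge labeled 1, so that the common path length $\ell$ is at least 2. Add a constant to all the $b_e$ to make them positive. These changes preserve the sign of $F$.

Call the source $o$ and the sink $f$. Subdivide each edge $e=(v,w)$ by a midpoint $z$, and replace every node by a pair of items. This gives $N\le4m+6$ items. Set
$$S_{zv}=\begin{pmatrix}1&\tanh(cb_e/2)\\ \tanh(cb_e/2)&1\end{pmatrix},\qquad S_{wz}=\tanh(c\nu_e)\,E_e.$$
Here $E_e$ is the identity if $a_e>0$ and the swap matrix if $a_e<0$. The numbers $\nu_e>0$ are chosen below.

The items of $f$ beat, with certainty, the items of all other nodes not adjacent to $f$. The first item of $o$ beats the second with certainty. All remaining comparisons are ties.

Let $S^\infty$ be obtained by replacing each $\tanh(cb_e/2)$ with 1 and each $\tanh(c\nu_e)$ with 0. Let $D_v\ge2$ be its coefficient $n_A$ in Lemma 10 for the pair at node $v$. Fix $B>\max_eb_e$, and for large $C$ put
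$$\nu_e=\frac{|a_e|D_zD_w}{2C}\exp\big((b_e-B)C\big).$$
For fixed $\tau$ and $c=C+\tau$, we have $S\to S^\infty$ as $C\to\infty$.

**The items of $f$ are the two leaders.** Consider $S^\infty$. Let $i$ be an item of $f$, and let $j$ be an item of another node. Row $i$ dominates row $j$ entrywise, and does so strictly in column $j$ or in a column of $o$. Thus $s_i>s_j$, and
$$(N-s_i)\pi_i=1+(S^\infty\pi)_i\ge1+(S^\infty\pi)_j=(N-s_j)\pi_j.$$
The left side is at least 1, so $\pi_i>\pi_j$. Also $\bar\pi_o>0$, because the midpoints adjacent to $f$ are tied with both $f$ and $o$. By continuity, both conclusions hold for large $C$.

**Which leader is ahead.** Each off-diagonal block $S_{wv}$ maps $d=(1,-1)^\top$ to a multiple $\kappa_{wv}d$. The matrix $\kappa$ is skew-symmetric, is supported on the subdivided graph, and tends to zero. With $x_v=\xi_vd$, equation (4) reads
$$A\xi=2\bar\pi_oe_o,\qquad A=\operatorname{diag}(D_v+o(1))-\kappa.$$
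Cofactor expansion gives
$$(A^{-1})_{fo}=\sum_\Pi\frac{\det A_{\Pi^c}}{\det A}\prod_{(v\to w)\in\Pi}\kappa_{wv}.$$
The sum is over simple paths from $o$ to $f$ in the undirected subdivided graph, and $A_{\Pi^c}$ omits the nodes of $\Pi$. The ratio of determinants tends to $\prod_{v\in\Pi}D_v^{-1}$.

Such a path uses both halves of every original edge that it enters. In either direction, these two halves contribute
$$\kappa_{wz}\kappa_{zv}=(1+o(1))\,D_zD_w\exp(-BC)\,a_e\exp(-b_e\tau).$$
Paths with more than $\ell$ original edges therefore contribute $o(\exp(-\ell BC))$. The other paths are exactly the paths of the program. Hence
$$\xi_f=\frac{2\bar\pi_o}{D_o}\exp(-\ell BC)\,\big(F(\tau)+o(1)\big).$$
Fix $C$ so large that $C+\tau_0\ge1$ and the leader is as required at every $c=C+\tau_j$.

**Entering the low-noise class.** Number the items by decreasing layer, with the first item of each pair before the second. The items of $f$ are then 1 and 2. Append $n-N\ge1$ certain losers. Now $\lambda_{ij}\in[0,\infty]$ for all $i<j$.

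Only finitely many strict inequalities between scores need to be preserved. So we may replace the zeros above the diagonal by small positive numbers, and the infinities by large finite ones. Choose the last column at the end, taking $\lambda_{in}=(n-i)\Lambda$ with $\Lambda$ so large that the row sums of $\lambda$ strictly decrease.

Finally, replace $\lambda$ by $\theta\lambda$ and put $c_j=(C+\tau_j)/\theta$. This leaves the amplified matrices unchanged. For small $\theta>0$, the row sums of $\tanh(\theta\lambda)$ strictly decrease, which is the low-noise condition. ∎

### Proof of Theorem 9

*Lower bound.* Take a graph from Theorem 2 and make it layered by inserting edges of length zero. It then has $O(v^3)$ edges. Choose a point $\tau_j$ inside each linear piece. Perturb the constant terms of the lengths slightly, so that the shortest path at each $\tau_j$ is unique. These paths remain distinct for distinct $j$.

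Give the edges independent uniform signs. Two distinct paths have opposite sign products with probability $\frac12$. So for some choice of signs, at least half of the consecutive pairs of shortest paths have opposite signs.

Label each edge by its sign times $\exp(-\Lambda\cdot\text{length})$. For large $\Lambda$, the shortest path determines the sign of $F(\tau_j)$. Thus $F$ has $v^{\Omega(\log v)}$ sign changes. Theorem 8, with $v=\Theta(n^{1/3})$, gives the bound.

*Upper bound.* A spanning tree uses each pair of items at most once. By the tree theorem, $\pi_i-\pi_j$ has the sign of
$$(\omega_i-\omega_j)\prod_{a<b}(p_{ab}^c+p_{ba}^c),$$
which is a linear combination of at most $2^{\binom n2}$ real exponentials in $c$. Unless it vanishes identically, it has fewer than $2^{\binom n2}$ zeros, by Rolle's theorem. Each change of leader forces a sign change for some pair $i,j$. Summing over pairs gives the bound.

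*The permanent.* The polynomials
$$\sum_{Y\subseteq\{0,\dots,m-1\}}\ \prod_{a\in Y}X_a\prod_{a<b,\ a,b\in Y}X_{ab}$$
form a family in VNP, and so are projections of permanents of polynomial size (Valiant, 1979). If the permanent has polynomial-size branching programs, then so does this family.

Substitute $X_{ab}=\exp(-2^{a+b+2})$ and $X_a=\pm\exp(2^{a+2}\tau-2\cdot4^a)$, with the minus sign only for $a=0$. Writing $j=\sum_{a\in Y}2^a$, we get
$$F(\tau)=\exp(2\tau^2)\sum_{j=0}^{2^m-1}(-1)^j\exp\big(-2(j-\tau)^2\big).$$
Since $2\sum_{i\ge1}\exp(-2i^2)<1$, the sign of $F(j)$ is $(-1)^j$ for $0\le j<2^m$. Theorem 8 then gives $W(n)\ge2^{n^{\Omega(1)}}$, which is incompatible with $W(n)\le2^{n^{o(1)}}$. ∎
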